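# Minimax rates for nonparametric regression with missing data and linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately a regression function can be estimated when responses are missing at random and the errors form an invertible linear process, with sufficiently summable autoregressive weights and a finite fourth moment. For innovation densities of Hellinger regularity greater than one, we determine up to constants the Hellinger distance between any two signals, for every pattern of missing responses. This gives the exact order in probability of the pointwise minimax error over a Hölder class when the error law is known. For densities of bounded variation with a jump, both results hold up to a logarithmic factor. In this model neither missingness nor dependence alters the rate alone, but together they can. For ARMA errors with innovations of regularity $\alpha\in[1,2)$, the rate is $n^{-s/(\gamma s+1)+o(1)}$ with $\gamma=\min\{2,\alpha+\log p/\log\rho\}$. Here $s$ is the smoothness, $p$ is the observation probability, and $\rho$ is the decay rate of the ordered autoregressive weights. If the singularity lies at a lower endpoint and all moments are finite, an estimator that knows none of these quantities attains the exponent for the smallest observation probability, apart from a root-$n$ error in the level.

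**Keywords** Missing response and correlated errors · Minimax rate · Hellinger distance · Nonregular innovations · Local polynomial regression

## 1 Introduction

Kernel regression with missing responses has been studied by Chu and Cheng (1995), and local polynomial regression with correlated errors by Francisco-Fernández and Vilar-Fernández (2001), among others. Pérez-González et al. (2009) treated both difficulties together. They proved the asymptotic normality of a complete-case estimator and of an imputed estimator when the errors form a linear process. For these estimators, missingness and dependence only affect the constants in the bias and the variance.

Those results leave open how much information the missing responses really remove. For independent errors, sharp minimax constants are available (Efromovich 2011; Jiang and Efromovich 2020). For complete samples, the effect of dependence on the rate was examined by Hall and Hart (1990) and Yang (2001).

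The error density also matters. Suppose that a shift by $u$ moves it by a squared Hellinger distance of order $|u|^\alpha$. With independent errors and smoothness $s$, the rate is then $n^{-s/(\alpha s+1)}$, which improves on linear smoothers if $\alpha<2$. Uniform and exponential errors have $\alpha=1$. Results of this kind can be found in Ibragimov and Has'minskii (1981), Hall and Van Keilegom (2009), Müller and Wefelmeyer (2010), Meister and Reiß (2013), Jirak et al. (2014) and Baraud et al. (2017).

With complete data, an invertible linear process is reduced to independent errors by filtering. Missing responses prevent this reduction, and the likelihood becomes an integral over all the missing values. We know of no earlier determination of the minimax rate in this situation for nonregular innovations.

The objective of this paper is to find that rate, under assumptions A.1–A.3 below. We show that the missing responses act as a blur on each innovation. The size of the blur is the Euclidean norm of the autoregressive weights that fall on missing observations.

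For example, take moving average errors $\varepsilon_t=e_t+\theta e_{t-1}$ with $0<|\theta|<1$ and uniform innovations, and observe each response with probability $p$. If $p>|\theta|$, the minimax error has the exact order
$$
n^{-s/(\gamma s+1)},\qquad \gamma=1+\frac{\log p}{\log|\theta|}.
$$
If $p\le|\theta|$, its order is $n^{-s/(2s+1)}$ up to a logarithmic factor. Thus any fixed fraction of missing responses costs a power of $n$, and the classical exponent is optimal only up to a critical probability.

Several ideas come from earlier work:

- Hellinger distances between translates of product measures are the subject of Shepp (1965).
- Bobkov et al. (2014) showed that convolution can make an infinite Fisher information finite.
- Ball et al. (2003) bounded the information of a marginal by using the unobserved directions.
- Smoothed scores were used by Stone (1975) and Gupta et al. (2022).
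- A critical observation probability also occurs in Kalman filtering with lost measurements (Sinopoli et al. 2004).

Section 2 introduces the model and two estimators. The main results are stated in Sect. 3 and applied to ARMA errors in Sect. 4. Section 5 gives the conclusions, and the proofs are collected in Sect. 6.

## 2 The regression model and the nonparametric estimators

We consider the model
$$
Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f(y)\,dy=\frac{t-1}{n-1},\qquad 1\le t\le n,
$$
where $f$ is a density on $[0,1]$. The response $Y_t$ is observed when $\delta_t=1$. The indicators $\delta_t$ are independent of each other and of the errors, and $P(\delta_t=1)=\mathfrak p(x_t)$. The errors satisfy
$$
\varepsilon_t=\sum_{j\ge0}\phi_je_{t-j},\qquad e_t=\sum_{j\ge0}\pi_j\varepsilon_{t-j},\qquad \phi_0=\pi_0=1,
$$
where the $e_t$ are independent, with mean zero and density $g$. We put $\phi_j=\pi_j=0$ for $j<0$.

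For $s>0$ let $r=\lceil s\rceil-1$. The class $\Sigma(s,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $L$, and whose $r$th derivative is Hölder of order $s-r$ with constant $L$. These classes decrease as $s$ increases.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The regularity of $g$ is measured by
$$
\omega(u)=\sup_{|w|\le u}H^2\big(g,g(\cdot-w)\big),\qquad J(u)=\frac{\omega(u)}{u^2}.
$$
The function $J$ plays the role of a Fisher information at resolution $u$.

Let $S\subset\mathbb Z$ be a finite set of observed times and let $M=\mathbb Z\setminus S$. The unobserved part of the $t$th innovation, and its *blur*, are
$$
B_t=\sum_{j\in M}\pi_{t-j}\varepsilon_j,\qquad G_t=\Big(\sum_{j\in M}\pi_{t-j}^2\Big)^{1/2}. \tag{1}
$$
Note that $G_t<1$ implies $t\in S$.

**The iterated imputed estimator.** The first estimator uses the law of the errors. Let $\kappa$ be the standard logistic density and $\kappa_v=v^{-1}\kappa(\cdot/v)$. Define
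$$
q_v=g*\kappa_v,\qquad I_v=\int\frac{(q_v')^2}{q_v},\qquad \chi_v=\Big(-\frac{q_v'}{q_v}\Big)*\kappa_v .
$$

Fix a point $x\in(0,1)$, a bandwidth $h$, constants $K\ge1$ and $u_0\in(0,1)$, and a final level $\Delta_*$. Take $S=\{t:\delta_t=1,\ |x_t-x|\le2h\}$ and $\lambda_t=\sum_{j\in S}\pi_{t-j}$. Divide $[x-h,x+h]$ into $2r+1$ equal intervals. Let $T_l$ be the set of $t$ such that $x_t$ lies in the $l$th interval and $G_t\le u_0$.

A step at level $\Delta$ updates a polynomial $P$ of degree at most $r$ as follows.

1. Round the coefficients of $P$ in the basis $((\cdot-x)/2h)^i$ to multiples of $\Delta/(r+1)$.
2. Impute the responses outside $S$ by $P$ and filter the residuals. This gives $\hat e_t=\sum_{j\in S}\pi_{t-j}(Y_j-P(x_j))$.
3. With $u_t=G_t\vee\Delta$ and $v_t=Ku_t$, form the pseudo-responses
$$
Z_t=\frac{\chi_{v_t}(\hat e_t)-E\big(\chi_{v_t}(e_t-B_t)\mid\delta\big)}{\lambda_tI_{v_t}},\qquad t\in\bigcup_lT_l .
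$$
4. Add to $P$ the weighted least squares polynomial fitted to the $Z_t$. The weights are $w_t=J(u_t)/W_l$ for $t\in T_l$, where $W_l=\sum_{t\in T_l}J(u_t)$.

We start from the ordinary least squares polynomial on $S$. Steps are made at the levels $2^i\Delta_*$, $i=i_1,\dots,1,0$, where $i_1\ge0$ is the least integer with $2^{i_1}\Delta_*\ge(nh)^{-1/3}$. The estimator $\hat m(x)$ is the value at $x$ of the last polynomial, or zero if some step is undefined.

**A data-driven estimator.** The second estimator selects the smoothest function whose filtered residuals look stationary, in the spirit of the residual criterion of Davies and Kovac (2001).

Let $\ell_n=\lceil\log^2n\rceil$. A *filter* is a vector $v=(v_0,\dots,v_{\ell_n})$ with entries in $n^{-2}\mathbb Z\cap[-\log n,\log n]$. An index $t\in(\ell_n,n]$ is *usable* for $v$ if $\delta_{t-j}=1$ whenever $v_j\ne0$. For a function $\bar m$ and a set $T$ of successive usable indices, put
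$$
R_t=\sum_jv_j\big(Y_{t-j}-\bar m(x_{t-j})\big),\qquad F_T(y)=\#\{t\in T:R_t\le y\}.
$$
We call $\bar m$ *acceptable* if
$$
\sqrt{F_T(y)}\le\sqrt{F_{T'}(y+1/n)}+\log^3n \tag{2}
$$
for every filter, all such $T,T'$ of equal cardinality, and all $y\in n^{-1}\mathbb Z\cap[-n,n]$.

For each $s'\in\{i/\log n:1\le i\le\log^2n\}$, fix a finite subset of $\Sigma(s',\log n)$ that is $n^{-3}$-dense in the supremum norm. Take the largest $s'$ whose subset has an acceptable member, and let $\bar m$ be the first such member. If there is none, put $\bar m=0$. The estimator $\tilde m$ is $\bar m$ plus the mean of its observed residuals.

## 3 Asymptotic properties

We work under these assumptions.

**A.1.** The density $f$ is positive and continuous, and $\mathfrak p$ is positive and Lipschitz on $[0,1]$.

**A.2.** We have $Ee_t^4<\infty$ and $\sum|\phi_j|<\infty$. The function $\phi(z)=\sum\phi_jz^j$ has no zero in $|z|\le1$, and the coefficients $\pi_j$ of $1/\phi$ satisfy $\sum j^2|\pi_j|<\infty$.

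**A.3.** One of the following holds.

(a) For some $\alpha\in(1,2]$ and some $C$, we have $\omega(\lambda u)\le C\lambda^\alpha\omega(u)$ for all $\lambda,u\in(0,1]$.

(b) The density $g$ has bounded variation and at least one jump. In this case we put $\alpha=1$.

Condition (a) holds for every density with finite Fisher information, since then $\omega(u)\asymp u^2$ on $(0,1]$. It also holds whenever $\omega(u)\asymp u^\alpha$ with $1<\alpha<2$. Examples are the centred gamma and Weibull densities with shape $\alpha$, and the densities proportional to $\exp(-|y|^{(\alpha-1)/2})$.

Condition (b) covers the uniform, exponential and truncated normal laws. It implies $\omega(u)\asymp u$: the jump gives the lower bound, and the inequality $H^2\le\|g-g(\cdot-w)\|_1$ gives the upper bound.

Define
$$
\Psi(b,G)=b^2J(G\vee|b|),\qquad 
\Psi^+(b,G)=\begin{cases}\Psi(b,G)&\text{under A.3(a)},\\ \Psi(b,G)\log^2(2+G/|b|)&\text{under A.3(b)},\end{cases}
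$$
both being zero when $b=0$.

### 3.1 The information in an incomplete sample

For a finite set $S$ and $a\in\mathbb R^S$, let $P_a$ be the law of $(\varepsilon_t+a_t)_{t\in S}$. The filtered signal is $b_t=\sum_{j\in S}\pi_{t-j}a_j$.

**Theorem 1** *Assume A.2 and A.3. There are constants $c,C>0$, depending only on the law of the errors, such that for every finite $S\subset\mathbb Z$ and every $a\in\mathbb R^S$,*
$$
c\min\Big\{1,\sum_{t\in\mathbb Z}\Psi(b_t,G_t)\Big\}\le H^2(P_a,P_0)\le C\sum_{t\in\mathbb Z}\Psi^+(b_t,G_t). \tag{3}
$$

**Remarks**

- We have $H(P_a,P_{a'})=H(P_{a-a'},P_0)$ and $H^2\le2$. Under A.3(a), (3) therefore determines all distances in the experiment up to constants. Nothing is assumed about the pattern or the signal.
- Some logarithm is necessary under A.3(b). A single MA(1) observation with uniform innovations has a trapezoidal density. Hence $H^2\asymp a^2\log(1/|a|)$ for small $a$, while $\sum\Psi(b_t,G_t)\asymp a^2$.
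- The formula does not extend to regularity $\alpha<1$. A single MA(1) observation with $\theta>0$ and gamma innovations of shape $\alpha$ has $H^2\ge c|a|^{2\alpha}$ for small $a$.

### 3.2 The minimax rate

Fix $x\in(0,1)$ and put $p=\mathfrak p(x)$. Let
$$
G=\Big(\sum_{j\ge0}\pi_j^2(1-\delta_j^*)\Big)^{1/2},
$$
where the $\delta_j^*$ are independent Bernoulli($p$) variables. Define $\Delta_n$ as the smallest positive solution of
$$
n\Delta^{2+1/s}\,E\,J(G\vee\Delta)=1, \tag{4}
$$
that is, of $n\Delta^{1/s}E\Psi(\Delta,G)=1$. Define $\Delta_n^+$ in the same way with $\Psi^+$. Under A.3(a) we have $\Delta_n^+=\Delta_n$. Under A.3(b) we have $\Delta_n^+\ge c\Delta_n/\log^2n$.

**Theorem 2** *Assume A.1–A.3, and suppose that $p<1$ or $\mathfrak p\equiv1$. Let $s,L>0$.*

*(i) There is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{m\in\Sigma(s,L)}P\big(|\hat T-m(x)|\ge c\Delta_n^+\big)\ge\frac14 .
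$$
*The infimum is over all estimators, which may use $\mathfrak p$ and the law of the errors.*

*(ii) There are constants $K,u_0,C$ such that, for every sufficiently large $A$, the iterated imputed estimator with $h=\Delta_n^{1/s}$ and $\Delta_*=A\Delta_n$ satisfies*
$$
\limsup_{n\to\infty}\ \sup_{m\in\Sigma(s,L)}P\big(|\hat m(x)-m(x)|>A\Delta_n\big)\le \frac CA .
$$

To evaluate (4), let $\pi_0^*\ge\pi_1^*\ge\cdots$ be the decreasing rearrangement of the $|\pi_j|$. When the limit exists, put
$$
\rho=\lim_{k\to\infty}(\pi_k^*)^{1/k},\qquad \gamma(p)=\min\Big\{2,\ \alpha+\frac{\log p}{\log\rho}\Big\}, \tag{5}
$$
with $\gamma=\alpha$ if $\rho=0$ and $\gamma=2$ if $\rho=1$.

**Corollary 1** *Assume A.1–A.3 and $p<1$. Suppose that $\omega(u)\asymp u^\alpha$ on $(0,1]$ with $1\le\alpha<2$, and that $\rho$ exists. Then both $\Delta_n$ and $\Delta_n^+$ equal $n^{-s/(\gamma(p)s+1)+o(1)}$.*

*If moreover $\pi_k^*\asymp\rho^k$ with $0<\rho<1$, then*
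$$
\Delta_n\asymp\begin{cases}n^{-s/(2s+1)},&p<\rho^{2-\alpha},\\ (n\log n)^{-s/(2s+1)},&p=\rho^{2-\alpha},\\ n^{-s/(\gamma(p)s+1)},&p>\rho^{2-\alpha}.\end{cases}
$$
*In the last case $\Delta_n^+\asymp\Delta_n$ also holds for $\alpha=1$.*

**Remarks**

- Under A.3(a), the classical rate $n^{-s/(2s+1)}$ of local polynomial smoothers is minimax if and only if $EJ(G\vee\Delta)$ stays bounded as $\Delta\to0$. This always happens when $g$ has finite Fisher information.
- If the data are complete, or the errors are independent or autoregressive of finite order, then $P(G=0)>0$. For $\omega(u)\asymp u^\alpha$ the rate is then $n^{-s/(\alpha s+1)}$.
- If $\rho=1$, as for polynomially decaying weights, every $p<1$ gives the classical exponent. The exponent is then discontinuous at $p=1$.

### 3.3 Asymptotic properties of the data-driven estimator

Here A.3 is replaced by the following assumption.

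**A.4.** The $\phi_j$ and $\pi_j$ decay at least geometrically, and $\rho$ exists. The innovations have finite moments of all orders. For some $e_*$, some $c>0$ and some $\alpha\in[1,2)$, we have $e_t\ge e_*$ and $P(e_t\le e_*+u)\ge cu^\alpha$ for $0<u\le1$.

**Theorem 3** *Assume A.1, A.2 and A.4, and let $\gamma=\gamma(\min\mathfrak p)$. For all $s,L,\epsilon>0$, with probability tending to one uniformly over $m\in\Sigma(s,L)$,*
$$
\sup(\tilde m-m)-\inf(\tilde m-m)\le n^{-s/(\gamma s+1)+\epsilon},\qquad 
\|\tilde m-m\|_\infty\le n^{-s/(\gamma s+1)+\epsilon}+n^{-1/2+\epsilon}.
$$

**Remarks**

- The estimator uses none of $s$, $L$, $\mathfrak p$, $g$, $\alpha$ or the coefficients. The root-$n$ term comes from estimating the overall level.
- When the hypotheses of Corollary 1 also hold, the exponent $s/(\gamma s+1)$ in the uniform bound cannot be improved, even with a known error law.
- The estimator is defined by a finite but very large search. No computational claim is made.

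## 4 A study of ARMA errors

**Proposition 1** *Let $\phi=\Theta/\Phi$, where $\Theta$ and $\Phi$ are coprime polynomials without zeros in $|z|\le1$. Then $\rho$ exists. It is zero if $\Theta$ is constant, and lies in $(0,1)$ otherwise. If $\Theta$ has only one zero $z_0$ of smallest modulus, and this zero is simple, then $\rho=1/|z_0|$ and $\pi_k^*\asymp\rho^k$.*

The conditions on the coefficients in Corollary 1 and Theorem 3 therefore hold for every stationary invertible ARMA model. In the last case of Proposition 1, the critical probability is $|z_0|^{\alpha-2}$, whatever the autoregressive part may be.

Table 1 is computed from (5). The smoothers of Pérez-González et al. (2009) have exponent $0.4$ in every cell.

**Table 1** Minimax exponent $s/(\gamma s+1)$ for $s=2$ and errors $e_t+\theta e_{t-1}$ with uniform or centred exponential innovations

| | $p=1$ | $0.9$ | $0.8$ | $0.7$ | $0.6$ | $0.5$ |
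|---|---|---|---|---|---|---|
| $\theta=0$ | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 |
| $\theta=\pm0.25$ | 0.667 | 0.635 | 0.602 | 0.569 | 0.535 | 0.500 |
| $\theta=\pm0.5$ | 0.667 | 0.605 | 0.549 | 0.496 | 0.447 | 0.400 |
| $\theta=\pm0.8$ | 0.667 | 0.507 | 0.400 | 0.400 | 0.400 | 0.400 |

The mechanism is easy to see in this example. A run of $k$ observed responses has probability $p^k$ and reveals an innovation with accuracy $|\theta|^k$. Its information about the level is of order $|\theta|^{-k}$. When $p>|\theta|$, runs of length proportional to $\log n$ carry most of the information.

## 5 Conclusions

Under A.1–A.3, the cost of missing responses is described by one random variable, the blur $G$. Equation (4) converts it into the minimax rate. This rate is exact up to constants under A.3(a), and up to a logarithmic factor under A.3(b). It is attained by repeating imputation and local polynomial fitting, with a nonlinear score adapted to the blur of each residual.

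For regular innovations, missing responses do not change the rate. For nonregular innovations and a moving average component, they change its exponent continuously until the classical value is reached. Innovations of regularity below one, and the exact logarithm for jump densities at or below the critical probability, remain open.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. By A.2 and the Cauchy–Schwarz inequality, $\sum|\pi_j|^{1/2}<\infty$. Also, $\bar\pi=\sum\pi_j=1/\phi(1)$ is positive.

The function $\omega^{1/2}$ is nondecreasing and subadditive. Together with A.3, this gives
$$
\omega(Au)\le4A^2\omega(u)\quad(A\ge1),\qquad \omega(\lambda u)\le C\lambda^\alpha\omega(u),\quad cu^2\le\omega(u)\le Cu^\alpha\quad(\lambda,u\le1). \tag{6}
$$
For $|b|\le1$ and bounded $G$, both $\Psi$ and $\Psi^+$ therefore have the following properties, up to constant factors.

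- They are nonincreasing in $G$.
- After division by $|b|$, they are nondecreasing in $|b|$.
- For fixed $b$, they are unchanged when $G\vee|b|$ changes by a bounded factor.
- They lie between $b^2$ and $|b|$.

### 6.1 The upper bound in Theorem 1

We first approximate $g$ by smooth densities that it dominates. The construction is a one-sided approximation of the type studied by Sendov and Popov (1988).

**Lemma 1** *Under A.3 there are absolutely continuous densities $g_u$, $0<u\le1$, such that for $0<w\le u\le1$,*
$$
g_u\le4g_w,\qquad H^2(g_u,g)+\int\frac{(g_u-g_w)^2}{g_w}\le C\omega(u),\qquad \int\frac{(g_u')^2}{g_w}\le CJ(u).
$$

*Proof.* Put $\psi=\sqrt g$. For $z\in2^{-i}\mathbb Z$, let $o_i(z)$ be the oscillation of $\psi$ on $[z-3\cdot2^{-i},z+3\cdot2^{-i}]$. We claim that, for a suitable version of $g$,
$$
\sum_zo_i(z)^2\le C2^i\omega(2^{-i}),\qquad i\ge0. \tag{7}
$$
Under A.3(b), this holds because $o_i(z)^2$ is at most the oscillation of $g$ on the same interval.

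Under A.3(a), let $A_l\psi$ be obtained by averaging $\psi$ over dyadic cells of length $2^{-l}$. Jensen's inequality gives $\|\psi-A_l\psi\|_2^2\le2\omega(2^{-l})$. The function $D_l=A_{l+1}\psi-A_l\psi$ is constant on cells of length $2^{-l-1}$. Summing over the cells $I$ of length $2^{-i}$, we obtain for $l\ge i$
$$
\sum_I\sup_I|D_l|^2\le2^{l+1}\|D_l\|_2^2\le C2^{(l-i)(1-\alpha)}\,2^i\omega(2^{-i}).
$$
Thus $A_l\psi$ converges uniformly, and we take its limit as the version of $\psi$. By Minkowski's inequality, $\sum_I\sup_I|\psi-A_i\psi|^2\le C2^i\omega(2^{-i})$. The squared differences between adjacent values of $A_i\psi$ have sum at most $2^i\omega(2^{-i})$. This proves (7).

Let $\psi_i$ be the piecewise linear function whose value at $z\in2^{-i}\mathbb Z$ is $\inf\{\psi(y):|y-z|\le2^{1-i}\}$. On a cell $[z,z+2^{-i}]$, the infimum of $\psi$ over $[z-2^{-i},z+2^{1-i}]$ lies between $\psi_i$ and $\psi_{i+1}$. Hence $0\le\psi_i\le\psi_{i+1}\le\psi$. By (7),
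$$
\|\psi-\psi_i\|_2^2\le C\omega(2^{-i}),\qquad\|\psi_i'\|_2^2\le CJ(2^{-i}).
$$

Choose $i_0$ with $\|\psi_{i_0}\|_2\ge1/2$. Put $g_u=\psi_i^2/\|\psi_i\|_2^2$, where $i=i_0\vee\lceil\log_2(1/u)\rceil$. Then $g_u\le4g_w$ and $H^2(g_u,g)\le C\omega(u)$. The remaining bounds follow from
$$
\frac{(g_u-g_w)^2}{g_w}\le9(\sqrt{g_u}-\sqrt{g_w})^2,\qquad \frac{(g_u')^2}{g_w}\le16\big((\sqrt{g_u})'\big)^2. \qquad\square
$$

*Proof of the upper bound in (3).*

*Step 1: reductions.* Let $\Lambda$ be an interval of integers that contains $S$ and ends at $\max S$. Define
$$
(\mathcal Ae)_t=\sum_{k\in\Lambda}\phi_{t-k}e_k,\qquad t\in S.
$$
The observed errors are $\mathcal Ae$ plus an independent vector, and $\mathcal Ab=a$. It is therefore enough to bound the distance between the laws of $\mathcal A(e+b)$ and $\mathcal Ae$.

For $j\in M\cap\Lambda$, the map $\mathcal A$ annihilates $(\pi_{k-j})_{k\in\Lambda}$. Consequently, if $F$ is bounded with bounded continuous derivatives, $\varphi=F\circ\mathcal A$ satisfies
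$$
\sum_{k\in\Lambda}\pi_{k-j}\,\partial_k\varphi=0,\qquad j\in M\cap\Lambda. \tag{8}
$$

Take $\Lambda$ so long that restricting (1) to $j\in\Lambda$ reduces $G_t$ by at most half for $\min S\le t\le\max S$. Recall that $b_t=0$ for $t<\min S$. From now on the $\pi_j$ enter only through (8), so we may divide them by $\|\pi\|_2$. At the price of constants, we can thus assume that $j$ ranges over $M\cap\Lambda$, that $|\pi_j|\le1$, and that $G_t^2=\sum_j\pi_{t-j}^2\le1$.

Shifting only the coordinates with $|b_t|\ge G_t$ costs at most $\sum\omega(|b_t|)=\sum\Psi(b_t,G_t)$ in squared distance, the sums being over those coordinates. By the triangle inequality, we may assume that $|b_t|<G_t$ whenever $b_t\ne0$.

*Step 2: smoothing.* Choose $\tau_k\in(0,1]$ for $k\in\Lambda$, with $\tau_t=2^{-i_t}G_t$ for some integer $i_t\ge1$ when $b_t\ne0$. Give $e_k$ the density $g_{\tau_k}$ in place of $g$. This changes each of the two laws by at most $C\sum_k\omega(\tau_k)$ in squared distance. All expectations in the rest of this proof refer to the new product law. Put
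$$
U_k(u)=\frac{g_{u\vee\tau_k}(e_k)}{g_{\tau_k}(e_k)},\qquad V_k(u)=-\frac{g_{u\vee\tau_k}'(e_k)}{g_{\tau_k}(e_k)} .
$$
By Lemma 1 and (6),
$$
EU_k(u)=1,\quad \operatorname{Var}U_k(u)\le C\omega(u),\quad EV_k(u)=0,\quad EV_k(u)^2\le CJ(u). \tag{9}
$$
If $Z$ is bounded and does not depend on $e_k$, integration by parts gives
$$
E[U_k(u)Z\,\partial_k\varphi]=E[V_k(u)Z\varphi]. \tag{10}
$$

*Step 3: a substitute for the score.* Fix $t$ with $b_t\neq0$. For $1\le i\le i_t$ put
$$
\dot U_i=U_t(2^{-i}G_t)-U_t(2^{1-i}G_t),\qquad \dot V_i=V_t(2^{-i}G_t)-V_t(2^{1-i}G_t),
$$
$$
R_{ij}=\prod_{k\ne t}U_k\big(2^{-i}|\pi_{k-j}|\big).
$$
Let $R_{ij}^{(k)}$ be this product with its factor $U_k$ replaced by $V_k$. Since $U_t(\tau_t)=1$,
$$
1=U_t(G_t)+\sum_{i,j}\frac{\pi_{t-j}^2}{G_t^2}\dot U_i(1-R_{ij})+\sum_{i,j}\frac{\pi_{t-j}^2}{G_t^2}\dot U_iR_{ij}.
$$

Multiply this identity by $\partial_t\varphi$ and take expectations. In the first two terms, apply (10) in the variable $e_t$. In the third, use (8) to replace $\pi_{t-j}\partial_t\varphi$ by $-\sum_{k\ne t}\pi_{k-j}\partial_k\varphi$, and then apply (10) in $e_k$. We obtain $E\partial_t\varphi=E[\zeta_t\varphi]$, where
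$$
\zeta_t=V_t(G_t)+\sum_i\dot V_i\sum_j\frac{\pi_{t-j}^2}{G_t^2}(1-R_{ij})-\sum_i\dot U_i\sum_{k\ne t}\sum_j\frac{\pi_{t-j}\pi_{k-j}}{G_t^2}R_{ij}^{(k)}. \tag{11}
$$
The variable $\zeta_t$ does not depend on $F$. It has mean zero given $(e_k)_{k\ne t}$.

*Step 4: norms.* Let $Z=\sum_{A\subset\Lambda}Z_A$ be the orthogonal Hoeffding decomposition of $Z$ (see Efron and Stein 1981). For $\vartheta\ge1$ define the norm
$$
\langle Z\rangle_\vartheta^2=\sum_A\vartheta^{|A|}EZ_A^2 .
$$
It is nondecreasing in $\vartheta$, and it is multiplicative for functions of disjoint sets of variables. For a function of one variable, its square is $(EZ)^2+\vartheta\operatorname{Var}Z$.

Suppose that each $Z^{(k)}$ has mean zero given the variables other than $e_k$. Then $Z^{(k)}_A=0$ unless $k\in A$. The Cauchy–Schwarz inequality and $|A|\le2^{|A|}$ give
$$
\Big\langle\sum_kZ^{(k)}\Big\rangle_\vartheta^2\le\sum_k\langle Z^{(k)}\rangle_{2\vartheta}^2 . \tag{12}
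$$

By (6) and (9),
$$
\langle1-R_{ij}\rangle_4^2\le\prod_k\big(1+C2^{-i\alpha}|\pi_{k-j}|^\alpha\big)-1\le C2^{-i\alpha},
$$
$$
|\pi_{k-j}|\,\langle R_{ij}^{(k)}\rangle_4\le C2^{i(1-\alpha/2)}|\pi_{k-j}|^{\alpha/2}.
$$
From (12) and Young's convolution inequality it follows that
$$
\Big\langle\sum_{k\ne t}\sum_j\frac{\pi_{t-j}\pi_{k-j}}{G_t^2}R_{ij}^{(k)}\Big\rangle_2^2
\le\frac{C2^{i(2-\alpha)}}{G_t^4}\sum_k\Big(\sum_j|\pi_{t-j}||\pi_{k-j}|^{\alpha/2}\Big)^2\le\frac{C2^{i(2-\alpha)}}{G_t^2}.
$$
Moreover, $\langle\dot U_i\rangle_2^2\le C2^{-i\alpha}\omega(G_t)$ and $\langle\dot V_i\rangle_2^2\le C2^{i(2-\alpha)}J(G_t)$. Inserting these bounds in (11) gives
$$
\langle\zeta_t\rangle_2\le CJ(G_t)^{1/2}\sum_{i=0}^{i_t}2^{i(1-\alpha)}.
$$
A second use of (12), with $\vartheta=1$, shows that $\zeta=\sum_tb_t\zeta_t$ satisfies
$$
E\zeta^2\le C\sum_tb_t^2J(G_t)\Big(\sum_{i=0}^{i_t}2^{i(1-\alpha)}\Big)^2. \tag{13}
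$$

*Step 5: conclusion.* Let $\mathrm n$ be a centred isotropic Gaussian density on $\mathbb R^S$, and put $\nu(y)=E\,\mathrm n(y-\mathcal Ae)$. By Step 3, the derivative $\dot\nu$ of $\nu$ in the direction $\mathcal Ab$ equals $-E[\zeta\,\mathrm n(y-\mathcal Ae)]$. The Cauchy–Schwarz inequality gives $\int\dot\nu^2/\nu\le E\zeta^2$. Hence
$$
H^2\big(\nu,\nu(\cdot-\mathcal Ab)\big)\le E\zeta^2/4.
$$
The Hellinger distance is lower semicontinuous under weak convergence, so this bound persists when the Gaussian variance tends to zero.

Under A.3(a), the inner sums in (13) are bounded, and we let all $\tau_k$ tend to zero. Under A.3(b), we let $\tau_k\to0$ if $b_k=0$, and otherwise take $i_t=\lceil2\log_2(G_t/|b_t|)\rceil$. Then $\omega(\tau_t)\le Cb_t^2/G_t$, and the inner sum is at most $C\log(2+G_t/|b_t|)$. In both cases the upper bound follows. $\square$

### 6.2 The lower bound in Theorem 1

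Put $\mu_v(\theta)=E\chi_v(e_t+\theta)$.

**Lemma 2** *There is $v_0\in(0,1)$ such that, for $0<v\le v_0$ and all real $\theta$,*
$$
I_v\asymp J(v),\qquad E\chi_v(e_t+\theta)^2\le CJ(v)\Big(1+\frac{\theta^2}{v^2}\Big),\qquad|\mu_v'(\theta)-I_v|\le CJ(v)\frac{|\theta|}v .
$$

*Proof.* For $i=1,2$ we have $|\kappa^{(i)}|\le C\kappa$ and $\int\kappa^{(i)}=0$. Therefore
$$
|q_v^{(i)}(y)|\le Cv^{-i}\iint\kappa(w)\kappa(w')\,|g(y-vw)-g(y-vw')|\,dw\,dw'.
$$
Factor the integrand as a difference of squares. The Cauchy–Schwarz inequality and (6) then give
$$
\int(q_v^{(i)})^2/q_v\le Cv^{-2i}\omega(v). \tag{14}
$$
In particular $I_v\le CJ(v)$.

Convexity gives $H^2(g,q_v)\le C\omega(v)$. For $1\le A\le1/v$, (6) and the triangle inequality yield
$$
cA^{\alpha/2}\omega(v)^{1/2}\le\omega(Av)^{1/2}\le C\omega(v)^{1/2}+Av\,I_v^{1/2}/2 .
$$
Fixing a large $A$ proves that $I_v\ge cJ(v)$ for $v\le1/A$.

The function $\sigma_v=-q_v'/q_v$ is bounded by $C/v$. Since convolution contracts the Hellinger distance,
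$$
\int\sigma_v^2\,q_v(\cdot-\theta)\le2I_v+Cv^{-2}\omega(|\theta|)\le CJ(v)(1+\theta^2/v^2). \tag{15}
$$
Jensen's inequality now gives the second assertion.

Finally, $\mu_v(\theta)=\int\sigma_v\,q_v(\cdot-\theta)$, so $\mu_v'(0)=I_v$. From (14) and (15) we get $|\mu_v^{(i)}(\theta)|\le Cv^{1-i}J(v)(1+|\theta|/v)$ for $i=1,2$. For the third assertion, use $i=2$ when $|\theta|\le v$ and $i=1$ otherwise. $\square$

**Lemma 3** *Fix $C_1>0$. Let $T\subset S$ and $K\ge1$. For $t\in T$, let $u_t>0$ and $\theta_t$ be numbers such that $u_t\ge G_t$, $v_t=Ku_t\le v_0$ and $|\theta_t|\le C_1u_t$. Put $X_t(\theta)=\chi_{v_t}(e_t-B_t+\theta)$. Then, for all real $c_t$,*
$$
|EX_t(\theta_t)-EX_t(0)-\theta_tI_{v_t}|\le\frac CK|\theta_t|I_{v_t},\qquad 
\operatorname{Var}\sum_{t\in T}c_tX_t(\theta_t)\le C\sum_{t\in T}c_t^2J(v_t).
$$
*The constant $C$ depends only on $C_1$ and on the law of the errors.*

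*Proof.* Since $t\in S$, we can write $B_t=\sum_{k<t}\beta_{tk}e_k$ with $\beta_{tk}=\sum_{j\in M}\pi_{t-j}\phi_{j-k}$. We have $\sum_k\beta_{tk}^2\le CG_t^2$, and so $EB_t^4\le CG_t^4$. The conditional mean of $X_t(\theta)$ given the past is $\mu_{v_t}(\theta-B_t)$. Integrating the last bound of Lemma 2 gives the first assertion.

The variables $X_t(\theta_t)-\mu_{v_t}(\theta_t-B_t)$ are martingale differences with variances at most $CJ(v_t)$. It remains to bound the variance of $\sum c_t\mu_{v_t}(\theta_t-B_t)$.

Replace $e_k$ by an independent copy. By Lemma 2 and the fourth moment bounds, the $t$th term changes by at most $C|c_t|J(v_t)|\beta_{tk}|$ in $L^2$. The Efron–Stein inequality therefore bounds the variance by
$$
C\sum_k\Big(\sum_t|c_t|J(v_t)|\beta_{tk}|\Big)^2 .
$$
For $j\in M$ we have $|\pi_{t-j}|\le v_t$, so $J(v_t)^{1/2}|\pi_{t-j}|\le C|\pi_{t-j}|^{\alpha/2}$. Thus $J(v_t)^{1/2}|\beta_{tk}|$ is bounded by a fixed summable function of $t-k$. Young's inequality completes the proof. $\square$

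*Proof of the lower bound in (3).* Apply the filter $\pi$ to the data, with zeros at the missing times. Under $P_a$ this gives $\hat e_t=e_t-B_t+b_t$.

Put $u_t=G_t\vee|b_t|$, and fix $K$ so that $C/K\le1/2$ in Lemma 3. Let $T=\{t:b_t\ne0,\ Ku_t\le v_0\}$, which is a subset of $S$. Define
$$
Z=\sum_{t\in T}b_t\chi_{Ku_t}(\hat e_t)+\sum_{t\notin T}b_t\hat e_t,\qquad D=\sum_{t\in T}\Psi(b_t,G_t)+\sum_{t\notin T}b_t^2 .
$$
Since $J(u)\le2/u^2$, we have $D\ge c\sum_t\Psi(b_t,G_t)$.

By Lemma 3, the means of $Z$ under $P_a$ and $P_0$ differ by some $d\ge cD$. Both variances are at most $CD$. For the linear part of $Z$, this holds because the two filters are bounded on $\ell^2$. Centre $Z$ at the midpoint of its means and apply the Cauchy–Schwarz inequality to $\int Z\,(dP_a-dP_0)$. We obtain
$$
d^2\le H^2(P_a,P_0)\,(CD+d^2).
$$
Hence $H^2(P_a,P_0)\ge c\min(1,D)$. $\square$

### 6.3 Proof of Theorem 2

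Let $\Delta$ stand for $\Delta_n$ or $\Delta_n^+$, and put $h=\Delta^{1/s}$ and $N=nh$. The bounds on $\Psi$ and $\Psi^+$ give
$$
cn^{-s/(s+1)}\le\Delta\le Cn^{-s/(2s+1)},\qquad c\Delta^{-1}\le N\le C\Delta^{-2}.
$$
By A.2 there is an integer $\ell\le C\Delta^{-1/2}=o(N)$ with $\sum_{j>\ell}|\pi_j|\le\Delta$. Define $\tilde G_t^2=\sum_{j\le\ell}\pi_j^2(1-\delta_{t-j})$.

**Lemma 4** *Uniformly for $|x_t-x|\le2h$, we have $E\Psi(\Delta,\tilde G_t)\asymp E\Psi(\Delta,G)$. The same holds for $\Psi^+$.*

*Proof.* Truncation at lag $\ell$ changes a blur by at most $\Delta$, and so changes $\Psi$ by a bounded factor. This settles the case $\mathfrak p\equiv1$.

Let $p<1$. All the observation probabilities involved lie within $\eta=n^{-c}$ of $p$, for some $c>0$. By monotone coupling, it is enough to compare the stationary blurs $G_+$ and $G_-$ for the probabilities $p+\eta$ and $p-\eta$. The second pattern is obtained from the first by independent further deletions with probability $O(\eta)$.

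Put $k=\lceil\eta^{-1/2}\rceil$ and $\sigma^2=\sum_i(\pi_i^*\wedge\pi_k^*)^2$, so that $\sigma^2\ge k(\pi_k^*)^2$. Hoeffding's inequality gives
$$
P\big(G_+^2<(1-p)\sigma^2/4\big)\le\exp(-ck).
$$
Given the first pattern, with probability at least $1/2$ the further deletions spare the $k$ largest weights and add at most $\sigma^2$ to the squared blur. This follows from the union bound and Markov's inequality. When also $G_+^2\ge(1-p)\sigma^2/4$, we have $G_-\le CG_+$. Thus
$$
E\Psi(\Delta,G_-)\ge c\big(E\Psi(\Delta,G_+)-C\exp(-ck)\big).
$$
The last term is negligible because $\Psi\ge c\Delta^2$. The reverse comparison follows from monotonicity. The argument for $\Psi^+$ is identical. $\square$

*Proof of (i).* Take $\Delta=\Delta_n^+$. Let $k_0$ be a smooth function supported in $[-1,1]$ with $k_0(0)=1$. For small $c_0>0$, both $m_0=0$ and $m_1=c_0\Delta k_0((\cdot-x)/h)$ belong to $\Sigma(s,L)$.

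The pattern has the same law under both functions. Theorem 1, applied conditionally on the pattern, bounds the squared distance between the two laws of the data by $CE\sum_t\Psi^+(b_t,G_t)$.

We have $|b_t|\le Cc_0\Delta$ and $G_t\ge\tilde G_t$. By Lemma 4, the indices with $|x_t-x|\le2h$ contribute at most
$$
Cc_0NE\Psi^+(\Delta,G)=Cc_0.
$$
Earlier indices have $b_t=0$. A later index at distance $d$ from the support has $|b_t|\le C\Delta d^{-2}$, so the later indices contribute $O(\Delta)$.

For small $c_0$ and large $n$, the Hellinger distance is therefore at most $1/2$, and so is the total variation distance. Every estimator then errs by at least $c_0\Delta/2$, with probability at least $1/4$, under $m_0$ or $m_1$. $\square$

*Proof of (ii).* Now $h=\Delta_n^{1/s}$, and $\Delta\ge A\Delta_n$ denotes the level of a step. All levels tend to zero. The constant $K$ is chosen below.

Given $K$, take $u_0\le v_0/K$ so small that $\lambda_t\ge\bar\pi/2$ whenever $G_t\le u_0$. This is possible because $|\lambda_t-\bar\pi|\le G_t^{1/2}\sum|\pi_j|^{1/2}$. Let $\|\cdot\|$ be the supremum norm on $[x-2h,x+2h]$, and let $P^*$ be the Taylor polynomial of $m$ at $x$. Then $\|m-P^*\|\le C\Delta_n$.

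*The pattern.* For $|x_t-x|\le h$ we have $\tilde G_t\le G_t\le\tilde G_t+\Delta_n$. Put
$$
\xi_t=\Psi(\Delta_n,\tilde G_t)\,1\{\tilde G_t\le u_0/2\}.
$$
The event in the indicator has probability at least $c_K>0$, since it occurs when a fixed number of lags is observed. As $\Psi$ is nonincreasing in the blur up to a constant, Lemma 4 gives $E\xi_t\ge c_K/N$.

The $\xi_t$ are $\ell$-dependent and bounded by $C\Delta_n$. On each of the $2r+1$ intervals, the variance of their sum is therefore at most $C\Delta_n^{1/2}$ times its mean. By Chebyshev's inequality, with probability tending to one, $\sum_{T_l}\Psi(\Delta_n,G_t)\ge c_K$ for all $l$. On this event, at every level,
$$
\Delta^2W_l=\sum_{t\in T_l}\Psi(\Delta,G_t)\ge c_K\Delta/\Delta_n. \tag{16}
$$
With probability tending to one, each interval also contains at least $cN$ observed points. We condition on a pattern with these two properties.

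*The polynomial fits.* The zeros of a nonzero polynomial $Q$ of degree at most $r$ meet at most $2r$ of the closed intervals. By compactness, $|Q|\ge c\|Q\|$ throughout one of the intervals, with $c$ depending only on $r$.

Hence the initial least squares polynomial is within $O_P(N^{-1/2}+\Delta_n)=o_P(N^{-1/3})$ of $P^*$. For the same reason, the weighted fit has the form $\sum_tw_tZ_tQ_t$, where the polynomials $Q_t$ depend only on the pattern and the level, and $\|Q_t\|\le C_r$. This fit reproduces polynomials of degree at most $r$.

*One step.* Fix a rounded polynomial $P$ with $\|P-P^*\|\le2\Delta$. Then $\hat e_t=e_t-B_t+\theta_t$, where
$$
\theta_t=\sum_{j\in S}\pi_{t-j}(m-P)(x_j)=\lambda_t(P^*-P)(x_t)+O(\Delta_n+\Delta/N).
$$
Here we used $\sum j|\pi_j|<\infty$ and $\|(P^*-P)'\|\le C\Delta/h$. In particular $|\theta_t|\le C\Delta$. Lemma 3 gives
$$
|EZ_t-(P^*-P)(x_t)|\le C\Delta\Big(\frac1K+\frac1A+\frac1N\Big),
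$$
with $C$ independent of $K$ and $A$. Fix $K$ large. For large $A$ and $n$, the mean of the updated polynomial is then within $\Delta/4$ of $P^*$.

By Lemmas 2 and 3, each coefficient of the updated polynomial has variance at most
$$
C\sum_t\frac{w_t^2}{J(v_t)}\le CK^2\sum_l\frac1{W_l}.
$$
By (16), the probability that it is not within $\Delta/2$ of $P^*$ is at most $C\Delta_n/\Delta$.

*Iteration.* If the input to a step is within $\Delta$ of $P^*$, its rounded version is within $2\Delta$. Only a bounded number of rounded polynomials lie within that distance, so the preceding bound holds simultaneously for all of them. Summing over the levels, the total failure probability is at most $C\sum_{i\ge0}(2^iA)^{-1}+o(1)$. Outside the failure event, the final error is at most $A\Delta_n/2$. All bounds are uniform in $m$. $\square$

### 6.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Inspect the weights in decreasing order of magnitude. With probability $(1-p)p^k$, the first missing one has rank $k$, and then
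$$
\pi_k^*\le G\le\Big(\sum_{i\ge k}(\pi_i^*)^2\Big)^{1/2}.
$$
If $\pi_k^*\asymp\rho^k$, it follows that
$$
EJ(G\vee\Delta)\asymp\sum_kp^k(\rho^k\vee\Delta)^{\alpha-2}.
$$
This sum has order $1$, $\log(1/\Delta)$ or $\Delta^{\gamma-2}$, according as $p\rho^{\alpha-2}$ is smaller than, equal to or greater than one. In the last case the terms decrease geometrically on both sides of $k=\log\Delta/\log\rho$. The factor $\log^2(2+\rho^k/\Delta)$ then leaves the order unchanged. Solving (4) gives the three rates.

In general, $\pi_k^*\ge c\rho_1^k$ whenever $0<\rho_1<\rho$, and $\pi_k^*\le C\rho_2^k$ whenever $\rho<\rho_2<1$. The same calculation gives $EJ(G\vee\Delta)=\Delta^{\gamma-2+o(1)}$. For $\rho=0$ or $\rho=1$, the missing bound is supplied by $c\le EJ(G\vee\Delta)\le C\Delta^{\alpha-2}$. Logarithmic factors do not affect the exponent. $\square$

*Proof of Proposition 1.* If $\Theta$ is constant, only finitely many $\pi_j$ are nonzero. Otherwise, for large $j$, we have $\pi_j=\sum_lQ_l(j)\theta_l^j$, where the $Q_l$ are nonzero polynomials and the $1/\theta_l$ are the zeros of $\Theta$. The last assertion follows at once.

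For the general case, choose $d$ so that the numbers $(\theta_l/|\theta_l|)^d$ generate a torsion-free group. On a residue class $j=j_0+di$, either $\pi_j$ is eventually zero, or
$$
\pi_j=i^\nu\varrho^{\,i}\big(\tau(i\mathbf w)+o(1)\big),\qquad 0<\varrho<1 .
$$
Here $\tau$ is a nonzero trigonometric polynomial on a torus, possibly a constant. The coordinates of $\mathbf w$, together with $1$, are rationally independent.

The zero set of $\tau$ has measure zero. By Weyl's equidistribution theorem, the upper density of $\{i:|\tau(i\mathbf w)|\le\eta\}$ tends to zero with $\eta$. The class therefore contains $(1+o(1))\log u/\log\varrho$ weights of magnitude greater than $u$, as $u\to0$. At least one class is not eventually zero. Summing over these classes shows that $\rho$ exists, with $1/\log\rho=\sum1/\log\varrho$. $\square$

### 6.5 Proof of Theorem 3

We use the following consequence of Bernstein's inequality. Let $F$ be a sum of $k$-dependent indicators, where $k\ge1$. Then
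$$
P\big(|\sqrt F-\sqrt{EF}|>C\sqrt{k\lambda}\big)\le2(k+1)\exp(-\lambda). \tag{17}
$$
To see this, split the sum into $k+1$ sums of independent terms. Outside an event of the stated probability, Bernstein's inequality gives $|F-EF|\le C(\sqrt{k\lambda EF}+k\lambda)$, which implies (17).

All the events below have probability tending to one and do not depend on $m$. We may assume that $\epsilon$ is small.

*A function close to $m$ is acceptable.* Put $\varepsilon_t^\circ=\sum_{j\le\ell_n}\phi_je_{t-j}$. By geometric decay, $\max_{1\le t\le n}|\varepsilon_t-\varepsilon_t^\circ|\le n^{-3}$. Let $F_T^\circ$ denote the counts formed from $R_t^\circ=\sum v_j\varepsilon_{t-j}^\circ$. This sequence is stationary, $2\ell_n$-dependent and independent of the pattern.

There are $\exp(O(\log^3n))$ choices of $v$, $T$ and $y\in(2n)^{-1}\mathbb Z\cap[-2n,2n]$. By (17), simultaneously for all of them,
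$$
\Big|\sqrt{F_T^\circ(y)}-\sqrt{|T|\,P(R_t^\circ\le y)}\Big|\le C\log^{5/2}n. \tag{18}
$$

For a function within $n^{-3}$ of $m$, we have $|R_t-R_t^\circ|\le1/(2n)$. Hence (18), applied at $y+1/(2n)$, implies (2). Let $s'$ be the largest grid value not exceeding $s$. The selected function $\bar m$ is then acceptable, and $d=\bar m-m$ belongs to $\Sigma(s',2\log n)$.

*Two intervals.* Put $\Delta=n^{-s/(\gamma s+1)+\epsilon}$, and suppose that $D=\sup d-\inf d>\Delta$. Let $w=(\Delta/\log n)^{1/s'}=\Delta^{1/s}n^{-o(1)}$.

If $s'>1$, Taylor's formula on intervals of length $w$ and Markov's inequality for polynomials give $\|d'\|_\infty\le CD/w$. If $s'\le1$, we use the Hölder condition directly. In both cases, near the extrema of $d$ there are intervals $\mathcal I_+$ and $\mathcal I_-$ of length $h=cw$ such that, for some $z$ with $|z|\le2\log n$,
$$
d\ge z+\Delta/2\ \text{ on }\mathcal I_+,\qquad d\le z\ \text{ on }\mathcal I_- .
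$$
We also have $nh\Delta^\gamma\ge n^{\epsilon}$ and $n\Delta\to\infty$. We now show that (2) fails.

*The case $\gamma=2$.* Use the filter $(1,0,\dots,0)$. By (17), every interval of length $h$ contains at least $cnh$ usable indices. Take sets $T$ in $\mathcal I_+$ and $T'$ in $\mathcal I_-$ of this size.

The variables $\varepsilon_t^\circ$ have bounded variance. By the pigeonhole principle, there is a bounded $y_0$ with $P(y_0<\varepsilon_t^\circ\le y_0+\Delta/4)\ge c\Delta$. Choose a grid point $y$ within $1/n$ of $y_0-z-\Delta/8$. By (18),
$$
\sqrt{F_T(y)}-\sqrt{F_{T'}(y+1/n)}\ge c\Delta\sqrt{nh}-C\log^{5/2}n .
$$
This contradicts (2).

*The case $\gamma<2$.* Put $u=\Delta n^{-\epsilon/4}$. Let $v$ consist of the weights with $|\pi_j|>u$, rounded to the grid, with zeros elsewhere. The retained lags are $O(\log n)$, and $\sum|v_j-\pi_j|\le Cu\log n$. By the definition of $\rho$, the number $k$ of retained weights satisfies
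$$
(\min\mathfrak p)^k\ge u^{\gamma-\alpha}n^{-o(1)}.
$$
Since all moments are finite and $d\in\Sigma(s',2\log n)$, we have, uniformly in $t$,
$$
R_t=e_t-\bar\pi\,d(x_t)+o(\Delta).
$$

By (17), every interval of length $h$ contains at least $N'=\lceil nh\Delta^{\gamma-\alpha}n^{-\epsilon/3}\rceil$ usable indices. Apply (17) again, conditionally on the pattern. Every set of $N'$ successive usable indices then contains at least $cN'\Delta^\alpha\ge n^{\epsilon/2}$ indices with $e_t\le e_*+\bar\pi\Delta/8$.

Take such sets $T$ in $\mathcal I_+$ and $T'$ in $\mathcal I_-$, and a grid point $y$ within $1/n$ of $e_*-\bar\pi(z+\Delta/4)$. Then $F_T(y)\ge n^{\epsilon/2}$, while $F_{T'}(y+1/n)=0$. This contradicts (2).

Thus $D\le\Delta$, which is the first assertion. Finally, $\|\tilde m-m\|_\infty$ is at most $D$ plus the absolute value of the mean of the observed errors. That mean is $O_P(n^{-1/2})$, which gives the second assertion. $\square$

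## References

Ball, K., Barthe, F., Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal, 119*, 41–63.

Baraud, Y., Birgé, L., Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae, 207*, 425–517.

Bobkov, S. G., Chistyakov, G. P., Götze, F. (2014). Fisher information and the central limit theorem. *Probability Theory and Related Fields, 159*, 1–59.

Chu, C. K., Cheng, P. E. (1995). Nonparametric regression estimation with missing data. *Journal of Statistical Planning and Inference, 48*, 85–99.

Davies, P. L., Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics, 29*, 1–65.

Efromovich, S. (2011). Nonparametric regression with responses missing at random. *Journal of Statistical Planning and Inference, 141*, 3744–3752.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics, 9*, 586–596.

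Francisco-Fernández, M., Vilar-Fernández, J. M. (2001). Local polynomial regression estimation with correlated errors. *Communications in Statistics. Theory and Methods, 30*, 1271–1293.

Gupta, S., Lee, J. C. H., Price, E., Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems, 35*.

Hall, P., Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications, 36*, 339–351.

Hall, P., Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli, 15*, 614–633.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: asymptotic theory*. New York: Springer.

Jiang, T., Efromovich, S. (2020). Nonparametric regression with response missing at random and the scale depending on auxiliary covariates. *JSM Proceedings*. American Statistical Association.

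Jirak, M., Meister, A., Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics, 42*, 1970–2002.

Meister, A., Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probability Theory and Related Fields, 155*, 201–229.

Müller, U. U., Wefelmeyer, W. (2010). Estimation in nonparametric regression with non-regular errors. *Communications in Statistics. Theory and Methods, 39*, 1619–1629.

Pérez-González, A., Vilar-Fernández, J. M., González-Manteiga, W. (2009). Asymptotic properties of local polynomial regression with missing data and correlated errors. *Annals of the Institute of Statistical Mathematics, 61*, 85–109.

Sendov, B., Popov, V. A. (1988). *The averaged moduli of smoothness*. Chichester: Wiley.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Annals of Mathematical Statistics, 36*, 1107–1112.

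Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. I., Sastry, S. S. (2004). Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control, 49*, 1453–1464.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics, 3*, 267–284.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli, 7*, 633–655.
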